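\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Gr}{\mathcal S_{M,r}}
\newcommand{\U}{\mathcal U}
\newcommand{\hs}[1]{\|#1\|_{S_2}}
\newcommand{\bPsi}{\overline\Psi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The optimal pathwise bound on empirical projections\\ of deformed matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $C$ and $E$ be real $M\times M$ matrices, $X=C+E$, and let $\pi_r$ and $\hat\pi_r$ project onto leading $r$-dimensional left singular subspaces of $C$ and $X$. \citet{Jurczak} bounded the excess $\hs{\hat\pi_rX}^2-\hs{\pi_rX}^2$ in terms of the singular values $\lambda_i$ of $C$ and the spectral norm of $E$. We determine the smallest bound of this kind for every $C$ and $r$. It is an explicit sum over the pairs $(\lambda_{r+1-i},\lambda_{r+i})$, and we construct matrices $E$ attaining it. If each singular value of $E$ has its own upper bound, a corresponding sum gives the worst case within the optimal factor $4$, and the exact value is given by a maximization over vectors of length $\min(r,M-r)$. As an application, we consider centered i.i.d.\ noise with finite fourth moment and allow the singular vectors of $C$ to depend on $E$. As $M\to\infty$, we find the order of the worst expected excess for all $r$, and its exact asymptotics if $\min(r,M-r)=o(M)$.
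\end{abstract}

\section{Introduction}

Let $C,E\in\R^{M\times M}$ have singular values $\lambda_1\ge\dots\ge\lambda_M$ and $\sigma_1\ge\dots\ge\sigma_M$, and put $X:=C+E$. For $1\le r<M$ write $\Gr$ for the set of orthogonal rank-$r$ projections on $\R^M$. Fix a maximizer $\pi_r$ of $\hs{\tilde\pi_rC}$ over $\tilde\pi_r\in\Gr$, and let $\hat\pi_r$ be a maximizer of $\hs{\tilde\pi_rX}$. The subject of this article is the excess
\begin{equation}
Z(C,E):=\hs{\hat\pi_rX}^2-\hs{\pi_rX}^2=\hs{X-\pi_rX}^2-\hs{X-\hat\pi_rX}^2 .
\end{equation}
If the entries of $E$ are centered and i.i.d.\ with variance $\sigma^2$, then $\E Z(C,E)$ is the bias of $\hs{\hat\pi_rX}^2-\sigma^2rM$ as an estimator of $\sum_{i\le r}\lambda_i^2$. For deterministic $E$, the excess is the loss incurred when a rank-$r$ approximation of $X$ is built from the singular vectors of the nearby matrix $C$.

\citet{Rohde} estimated $\E Z(C,E)$ for Gaussian noise by slicing and chaining. \citet{Jurczak} extended her upper bound to all i.i.d.\ noise with a finite fourth moment. His proof rests on a \emph{pathwise} bound, that is, an inequality which holds for every single matrix $E$. We recall it first. Throughout, $k:=\min(r,M-r)$, and $\lesssim$ denotes inequality up to an absolute constant.

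\begin{theorem}[Jurczak's upper bounds]\label{thm:J}
Put $\Delta_r:=\sum_{i=1}^k\lambda_{r+i}^2$ and
\[
Y(h):=\min\left(4k\lambda_1h,\ \frac{4k\lambda_1^2h^2}{\lambda_r^2-\lambda_{r+1}^2},\
\max\Big(4\sqrt{k\Delta_r}\,\frac{\lambda_1}{\lambda_r}h,\ 8k\frac{\lambda_1^2}{\lambda_r^2}h^2\Big)\right),
\]
where a term with vanishing denominator is infinite. Then
\begin{equation}\label{eq:J}
Z(C,E)\le Y(\sigma_1)+2k\sigma_1^2\qquad\text{for every }E.
\end{equation}
If $E$ has centered i.i.d.\ entries with fourth moment $m_4<\infty$, then $\E Z(C,E)\lesssim Y(h)+kh^2$ for $h=m_4^{1/4}\sqrt M$.
\end{theorem}

This collects Proposition 1, Theorem 3 and the proof of Theorem 3 in that article. The lower bounds of \citet{Rohde} show that the expectation bound has the right order for certain prototypes of $C$. They leave open how far the method behind \eqref{eq:J} can go. What is the best bound in terms of $\sigma_1$ for a given spectrum of $C$, and what can be gained from the other singular values of $E$?

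To answer both questions, let $s=(s_1,\dots,s_M)$ with $s_1\ge\dots\ge s_M\ge0$ and define the worst case
\[
W(s):=\max\{Z(C,E):\ \sigma_j\le s_j\text{ for }j=1,\dots,M\}.
\]
We pair the singular values of $C$ outwards from the cut between $r$ and $r+1$,
\[
\alpha_i:=\lambda_{r+1-i},\qquad \beta_i:=\lambda_{r+i},\qquad i=1,\dots,k.
\]
For $\alpha\ge\beta\ge0$ and $h\ge0$ put
\begin{equation}
\psi(\alpha,\beta,h):=\begin{cases}
\dfrac{\alpha+\beta}{\alpha-\beta}\,h^2&\text{if }h<\alpha-\beta,\\[2ex]
(\beta+h)^2-(\alpha-h)_+^2&\text{if }h\ge\alpha-\beta,
\end{cases}
\end{equation}
and set
\[
\Psi(s):=\sum_{i=1}^k\psi(\alpha_i,\beta_i,s_i),\qquad
\bPsi(h):=\sum_{i=1}^k\psi(\alpha_i,\beta_i,h).
\]
Our main result holds without any assumption on $C$.

\begin{theorem}[Optimal pathwise bound]\label{thm:main}
Let $C\in\R^{M\times M}$ and $1\le r<M$.
\begin{itemize}
\item[(i)] For every $h\ge0$,
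\begin{equation}\label{eq:flat}
\max_{\|E\|_{S_\infty}\le h}Z(C,E)=\bPsi(h),
\end{equation}
and the maximum is attained with $\|E\|_{S_\infty}=h$.
\item[(ii)] For every $s$,
\begin{equation}\label{eq:main}
\tfrac14\Psi(s)\le W(s)\le\Psi(s).
\end{equation}
Equality holds on the right if $s_1=\dots=s_{2k}$ or if $\operatorname{rank}(C)\le r$. For each $M$ and $r$, the constant $\frac14$ is the largest one valid for all $C$ and $s$.
\end{itemize}
\end{theorem}

Thus $\bPsi(\sigma_1)$ is the smallest possible right-hand side in \eqref{eq:J}. Only the $2k$ singular values nearest to the cut enter it, and enlarging $\lambda_1,\dots,\lambda_r$ never increases it. Moreover, by (ii), $\sigma_1$ may be replaced by $\sigma_i$ in the $i$-th summand. A simple consequence is the gap-free inequality
\begin{equation}\label{eq:gapfree}
Z(C,E)\le\sum_{i=1}^k\big(\sigma_i^2+4\lambda_{r+i}\,\sigma_i\big).
\end{equation}

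We deduce Theorem \ref{thm:main} from an exact formula for $W(s)$. The case $\lambda_r=0$ is covered by the equality statement above, so suppose $\lambda_r>0$. A \emph{splitting} of $s$ is a pair $(x,y)$ of nonincreasing vectors in $\R^k$ obtained by dividing $s_1,\dots,s_{2k}$ into two groups of size $k$. Let
\[
\U:=\{u\in\R^k:\ u_1\ge\dots\ge u_k\ge0,\ \ u_i\le\lambda_{r-k+i}\text{ for all }i\}.
\]
For $u\in\U$ and $1\le m\le k$ define, with $\tau_0:=1$ and $0/0:=0$,
\begin{equation}
\tau_m(u):=\prod_{i=1}^m\min\Big(1,\frac{u_i}{\lambda_{r-m+i}}\Big),\qquad
t_m(u):=\frac{\tau_m(u)}{\tau_{m-1}(u)}.
\end{equation}

\begin{theorem}[Exact worst case]\label{thm:exact}
Let $\lambda_r>0$, and let $(x,y)$ range over the splittings of $s$.
\begin{itemize}
\item[(i)] For every $s$,
\begin{equation}\label{eq:exact}
W(s)=\max_{(x,y)}\ \max_{u\in\U}\ \sum_{i=1}^k\Big[\big(y_i+\beta_it_i(u)\big)^2-(u_i-x_i)_+^2\Big].
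\end{equation}
\item[(ii)] If $\lambda_r>\lambda_{r+1}$, then
\begin{equation}\label{eq:gap}
W(s)\le\max_{(x,y)}\sum_{i=1}^k\frac{(\alpha_iy_i+\beta_ix_i)^2}{\alpha_i^2-\beta_i^2},
\end{equation}
with equality whenever $s_1\le\lambda_r-\lambda_{r+1}$.
\end{itemize}
\end{theorem}

The extremal matrices for \eqref{eq:flat} and \eqref{eq:gap} are direct sums of $2\times2$ blocks. For general $s$ such sums need not be extremal, as an example in Section 4 shows. This accounts for the more involved form of \eqref{eq:exact}.

Several deterministic bounds are known for related errors of the truncated singular value decomposition. The bound of \citet{AM} involves the $r$ largest singular values of the matrix and of the perturbation. \citet{DWS} remove the dependence on the large singular values for positive semidefinite matrices, and \citet{DI} give gap-free perturbation bounds for low-rank approximation errors. For signals of rank $r$, \citet{LHZ} bound the estimation error by the $r$ largest singular values of the noise, with optimal constants in a range of Schatten norms. These results do not give the worst case of $Z(C,E)$ for a prescribed spectrum of $C$. Index-dependent gaps appear in the bounds of \citet{RW} for the excess risk of principal component analysis, and majorization of principal angles is used by \citet{KA} to bound Ritz values.

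The proof of \eqref{eq:J} estimates the terms linear and quadratic in $E$ separately. We keep them together by maximizing over projections acting from the right. Then $E$ enters only through two complementary blocks, and the key step is to show that in the worst case these blocks divide the singular values of $E$ between them.

Section 2 contains notation and standard facts. Section 3 provides the matrix estimates and the extremal construction. Theorems \ref{thm:main} and \ref{thm:exact} are proved in Section 4 and then compared with Theorem \ref{thm:J}. In Section 5 we return to i.i.d.\ noise with finite fourth moment. There we show that, for $k=o(M)$, the best expectation bound obtainable from the singular values of $C$ and $E$ alone is $(1+o(1))\bPsi(2\sigma\sqrt M)$. This is a limit of the pathwise method; for a fixed $C$ the expectation itself can be smaller.

\section{Preliminaries}

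We write $\lambda_i(G)$ for the $i$-th largest singular value of a matrix $G$, and $\hs{\cdot}$ and $\|\cdot\|_{S_\infty}$ for the Hilbert--Schmidt and spectral norms. A contraction is a matrix of spectral norm at most one. Further, $\langle G,H\rangle:=\tr(G^TH)$, $a\wedge b:=\min(a,b)$, and $Q^\perp:=I-Q$ for a projection $Q$.

By Ky Fan's maximum principle, the range of $\pi_r$ is spanned by eigenvectors of $CC^T$ for its $r$ largest eigenvalues. After orthogonal changes of basis on both sides we may therefore assume
\[
C=\diag(\lambda_1,\dots,\lambda_M),\qquad \pi_r=\diag(1,\dots,1,0,\dots,0).
\]
We put $A:=\diag(\alpha_1,\dots,\alpha_k)$, $B:=\diag(\beta_1,\dots,\beta_k)$ and $D:=\diag(\lambda_1,\dots,\lambda_r)$. Note that $(\alpha_i)$ is nondecreasing and $(\beta_i)$ is nonincreasing.

We use the following classical facts; see \citet{HJ1,HJ2}.
\begin{itemize}
\item[(F1)] Multiplication by a contraction does not increase any singular value. If $U\in\R^{r\times m}$ has orthonormal columns, then $\lambda_i(DU)\ge\lambda_{r-m+i}$ for $i\le m$.
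\item[(F2)] (von Neumann) $\sum_i(\lambda_i(G)-\lambda_i(H))^2\le\hs{G\pm H}^2\le\sum_i(\lambda_i(G)+\lambda_i(H))^2$.
\item[(F3)] (A.~Horn) $\prod_{i\le m}\lambda_i(GH)\le\prod_{i\le m}\lambda_i(G)\lambda_i(H)$ for every $m$.
\item[(F4)] (Weyl) Let $v,w,y\in[0,\infty)^k$ be nonincreasing, with $\prod_{i\le m}v_i\le\prod_{i\le m}w_i$ for all $m$. Then $\sum_{i\le m}v_i^p\le\sum_{i\le m}w_i^p$ for all $m$ and $p=1,2$. Summation by parts then gives $\sum_i(y_i+v_i)^2\le\sum_i(y_i+w_i)^2$.
\item[(F5)] If a real symmetric matrix $H$ has eigenvalues $a_1,\dots,a_k$ and $a_1\ge b_1\ge a_2\ge\dots\ge a_k\ge b_k$, then $H-ww^T$ has eigenvalues $b_1,\dots,b_k$ for some $w\in\R^k$.
\end{itemize}

We also need some properties of $\psi$. Put $t^*=t^*(\alpha,\beta,h):=1\wedge\frac{h}{\alpha-\beta}$, with $t^*:=1$ if $\alpha=\beta$.

\begin{lemma}\label{lem:psi}
Let $\alpha\ge\beta\ge0$, $h\ge0$ and $\psi=\psi(\alpha,\beta,h)$.
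\begin{itemize}
\item[(i)] $\psi=\max_{0\le t\le1}\big[(h+\beta t)^2-(\alpha t-h)_+^2\big]$. The maximum is attained at $t^*$, and $\alpha t^*=\alpha\wedge(h+\beta t^*)$.
\item[(ii)] $\psi(\alpha,\beta,0)=0$, and $\frac12\partial_h\psi=h+\beta t^*+(\alpha t^*-h)_+$ for $h>0$.
\item[(iii)] $h^2\le\psi\le h^2+4\beta h$. If $\alpha>\beta$, then also $\psi\le\frac{\alpha+\beta}{\alpha-\beta}h^2\le\frac{4\alpha^2h^2}{\alpha^2-\beta^2}$.
\item[(iv)] $\psi$ is nonincreasing in $\alpha$ and nondecreasing in $\beta$ and $h$. For $\theta\ge1$ we have $\psi(\alpha,\beta,\theta h)\le\theta^2\psi(\alpha,\beta,h)$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative in $t$ of the bracket in (i) is nonnegative if $\alpha t\le h$, and equals $2(\alpha+\beta)(h-(\alpha-\beta)t)$ otherwise. So $t^*$ is a maximizer. The identities in (i) and (ii) follow by inserting $t^*$ in the two cases of the definition of $\psi$. They imply $h\le\frac12\partial_h\psi\le h+2\beta t^*$, and integration gives (iii). Part (iv) follows from (i), using the substitution $t\mapsto t/\theta$ for the last claim.
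\end{proof}

In particular, \eqref{eq:gapfree} follows from \eqref{eq:main} and Lemma \ref{lem:psi}(iii).

\section{Estimation of complementary blocks}

All results of this section are deterministic. The first lemma rewrites the excess and supplies the matrices for our lower bounds.

\begin{lemma}\label{lem:rep}
\begin{itemize}
\item[(i)] For every $E$,
\begin{equation}\label{eq:rep}
Z(C,E)=\max_{Q\in\Gr}\Big(\hs{\pi_r^\perp XQ}^2-\hs{\pi_rXQ^\perp}^2\Big).
\end{equation}
\item[(ii)] Let $F_1,F_2,O,S\in\R^{k\times k}$, where $O$ is orthogonal and $S$ is diagonal with entries in $[0,1]$. There is a matrix $E$, whose singular values are those of $F_1$ and $F_2$ together with $M-2k$ arbitrarily prescribed nonnegative numbers, such that
\[
Z(C,E)\ge\hs{BS+F_2}^2-\hs{AOS-F_1}^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\hs{\hat\pi_rX}^2=\sum_{i\le r}\lambda_i(X)^2=\max_Q\hs{XQ}^2$. In the difference $\hs{XQ}^2-\hs{\pi_rX}^2$ the common part $\hs{\pi_rXQ}^2$ cancels.

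(ii) Let $R$ be an orthogonal $M\times M$ matrix and $J$ a set of $r$ indices. Taking for $Q$ the projection onto the columns of $R$ indexed by $J$, we get
\begin{equation}\label{eq:count}
Z(C,E)\ge\sum_{a>r,\ b\in J}(XR)_{ab}^2-\sum_{a\le r,\ b\notin J}(XR)_{ab}^2 .
\end{equation}
Choose $J=\{1,\dots,r-k\}\cup\{r+1,\dots,r+k\}$ and $\Gamma:=(I-S^2)^{1/2}$. On the coordinates $r,r-1,\dots,r-k+1;\ r+1,\dots,r+k$, in this order, put
\[
R=\begin{pmatrix}OS&O\Gamma\\-\Gamma&S\end{pmatrix},\quad
ER=\begin{pmatrix}-F_1&0\\0&F_2\end{pmatrix},\quad\text{so that}\quad
XR=\begin{pmatrix}AOS-F_1&AO\Gamma\\-B\Gamma&BS+F_2\end{pmatrix}.
\]
Extend $R$ by the identity and $ER$ by a diagonal matrix with the prescribed entries. Then $R$ is orthogonal, the additional diagonal entries do not occur in \eqref{eq:count}, and the claim follows.
\end{proof}

Unless stated otherwise, the $M-2k$ additional singular values are taken to be zero. With $O=I$ and diagonal $F_1,F_2$ we obtain the following special case. For any $t_i\in[0,1]$ and $x_i,y_i\ge0$, there is a matrix $E$ with singular values $x_1,y_1,\dots,x_k,y_k$, up to order and zeros, such that
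\begin{equation}\label{eq:planes}
Z(C,E)\ge\sum_{i=1}^k\big[(y_i+\beta_it_i)^2-(\alpha_it_i-x_i)^2\big].
\end{equation}

The right-hand side of \eqref{eq:rep} is, for fixed $Q$, convex in one block of the noise and concave in the complementary block. The next lemma shows that a block diagonal noise is nevertheless the worst.

\begin{lemma}\label{lem:split}
Let $G_1,G_2\in\R^{k\times k}$. Let $F\in\R^{2k\times2k}$ have diagonal $k\times k$ blocks $F_{11},F_{22}$ and satisfy $\lambda_j(F)\le s_j$ for $j\le2k$. Then, with the maximum over all splittings of $s$,
\[
\hs{G_2+F_{22}}^2-\hs{G_1-F_{11}}^2\le\max_{(x,y)}\sum_{i=1}^k\Big[\big(y_i+\lambda_i(G_2)\big)^2-\big(\lambda_i(G_1)-x_i\big)_+^2\Big].
\]
\end{lemma}

\begin{proof}
The right-hand side is nondecreasing in each $s_j$, so we may assume $\lambda_j(F)=s_j$. By continuity we may assume that $G_2$ is invertible. Fix $\eta>1$ and put
\[
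f(F):=\eta\hs{G_2+F_{22}}^2-\hs{G_1-F_{11}}^2 .
\]
We show that every maximizer of $f$, on the compact set of matrices with singular values $s_1,\dots,s_{2k}$, is block diagonal. The singular values of its two blocks then form a splitting, and the lemma follows from (F2) as $\eta\downarrow1$.

Let $F$ be a maximizer. For every $H$,
\begin{equation}\label{eq:expand}
f(F+H)-f(F)=2\langle\Lambda,H\rangle+\eta\hs{H_{22}}^2-\hs{H_{11}}^2,
\end{equation}
where $\Lambda:=(G_1-F_{11})\oplus\eta(G_2+F_{22})$. Comparing $F$ with $(I\oplus U)F$ gives $\tr(UF_{22}G_2^T)\le\tr(F_{22}G_2^T)$ for all orthogonal $U$. Hence $F_{22}G_2^T$ is symmetric and positive semidefinite. It follows that $(G_2+F_{22})G_2^T$ is positive definite, so the second block of $\Lambda$ is invertible.

The problem is unchanged if $F$ and $G_1\oplus G_2$ are multiplied, on the left and on the right, by the same block diagonal orthogonal matrices. We may thus assume that $\Lambda=\diag(\mu_1,\dots,\mu_{2k})$, with all $\mu_a\ge0$ and $\mu_a>0$ for $a>k$.

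Stationarity under $F\mapsto e^{\theta K}F$ and $F\mapsto Fe^{\theta K}$, for skew-symmetric $K$, shows that $\Lambda F^T$ and $F^T\Lambda$ are symmetric. For the entries $\varphi_{ab}$ of $F$ this means
\[
(\mu_a+\mu_b)(\varphi_{ab}-\varphi_{ba})=0,\qquad(\mu_a-\mu_b)(\varphi_{ab}+\varphi_{ba})=0 .
\]
Hence $F$ is the direct sum of its restrictions $F^\mu$ to the index sets $\{a:\mu_a=\mu\}$, and $F^\mu$ is symmetric if $\mu>0$.

Suppose that $F$ is not block diagonal. Since $\mu_a>0$ for $a>k$, there is some $\mu>0$ with
\[
F^\mu=\begin{pmatrix}\ast&P\\P^T&\ast\end{pmatrix},\qquad P\ne0,
\]
where the partition separates indices $a\le k$ from indices $a>k$. Put $K:=\left(\begin{smallmatrix}0&P\\-P^T&0\end{smallmatrix}\right)$ and replace $F^\mu$ by $e^{\theta K}F^\mu e^{-\theta K}$. This preserves the singular values of $F$, and the increment $H$ satisfies $\langle\Lambda,H\rangle=\mu\tr H=0$ for all $\theta$. The diagonal blocks of $KF^\mu-F^\mu K$ are $2PP^T$ and $-2P^TP$, which have the same norm. So \eqref{eq:expand} gives
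\[
f(F+H)-f(F)=4(\eta-1)\hs{PP^T}^2\,\theta^2+O(|\theta|^3).
\]
This is positive for small $\theta\neq0$, a contradiction.
\end{proof}

For the rest of this section let $\lambda_r>0$. For $u\in\U$ and $z>0$ define
\[
N(z):=\#\{j:u_j>z\},\qquad n(z):=\#\{i:\alpha_i\le z\},\qquad d(z):=N(z)+n(z).
\]

\begin{lemma}\label{lem:t}
For $u\in\U$ we have $d\le k$ and, with $e^{-\infty}=0$,
\begin{equation}\label{eq:int}
t_m(u)=\exp\Big(-\int_0^\infty\mathbf 1\{d(z)<m\}\,\frac{dz}{z}\Big),\qquad m=1,\dots,k.
\end{equation}
In particular $1\ge t_1(u)\ge\dots\ge t_k(u)\ge0$. Each $t_m$ is continuous on $\U$.
\end{lemma}

\begin{proof}
If $N(z)=j\ge1$, then $z<u_j\le\alpha_{k+1-j}$ and so $n(z)\le k-j$. This proves $d\le k$. Since $\lambda_{r-m+i}=\alpha_{m+1-i}$,
\[
-\log\tau_m(u)=\int_0^\infty\#\{i\le m:\ u_i\le z<\alpha_{m+1-i}\}\,\frac{dz}z=\int_0^\infty(m-d(z))_+\,\frac{dz}z .
\]
Indeed, the indices counted are those with $N(z)<i\le m-n(z)$. If $u_m>0$, taking differences gives \eqref{eq:int}. If $u_m=0$, both sides of \eqref{eq:int} vanish, because $d<m$ on $(0,\alpha_1)$. Continuity at points with $u_m>0$ is clear from the definition. At the other points it follows from $t_m(u)\le u_m/\alpha_1$, which holds because $d(z)<m$ for $u_m\le z<\alpha_1$.
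\end{proof}

The next lemma shows that $t(u)$ is the largest vector of singular values, in the sense of partial products, that a contraction $T$ can have when the singular values of $AT$ are $u$. It is a multiplicative counterpart of the fact that the most dominant Littlewood--Richardson filling of a skew diagram is given by its column lengths \citep[Proposition 3.1]{McN}. See \citet{Fulton} for the connection between such fillings and singular values of products. We give a direct proof.

\begin{lemma}\label{lem:contr}
\begin{itemize}
\item[(i)] Let $T$ be a contraction with $r$ rows and at least $k$ columns, and put $u_i:=\lambda_i(DT)\wedge\lambda_{r-k+i}$. Then $u\in\U$ and $\prod_{i\le m}\lambda_i(T)\le\tau_m(u)$ for $m\le k$.
\item[(ii)] For every $u\in\U$ there is a $k\times k$ contraction $T$ with $\lambda_i(T)=t_i(u)$ and $\lambda_i(AT)=u_i$ for all $i$.
\end{itemize}
\end{lemma}

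\begin{proof}
(i) Clearly $u\in\U$. Let the columns of $U$ and $V$ be the first $m$ left and right singular vectors of $T$. Then $TV=US$ with $S=\diag(\lambda_1(T),\dots,\lambda_m(T))$. By (F1),
\[
\lambda_i(DU)\ge\lambda_{r-m+i},\qquad\lambda_i(DUS)\le\lambda_i(DU)\wedge\lambda_i(DT).
\]
Comparing the Gram determinants of $DUS$ and $DU$ yields
\[
\det S=\prod_{i=1}^m\frac{\lambda_i(DUS)}{\lambda_i(DU)}\le\prod_{i=1}^m\min\Big(1,\frac{\lambda_i(DT)}{\lambda_{r-m+i}}\Big)=\tau_m(u),
\]
where the last step uses $\lambda_{r-m+i}\le\lambda_{r-k+i}$.

(ii) By compactness and Lemma \ref{lem:t} we may assume $u_k>0$. Let $a_i:=\lambda_{r-k+i}$ for $i\le k$ and $a_i:=0$ for $i>k$. Put
\[
a_i^{(j)}:=\max(u_i,a_{i+j}),\qquad 1\le i\le k,\quad0\le j\le k .
\]
Then $a^{(0)}$ lists the singular values of $A$, and $a^{(k)}=u$. Consecutive vectors interlace, that is, $a^{(j-1)}_{i+1}\le a_i^{(j)}\le a_i^{(j-1)}$.

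Start with $A_0:=A$, and suppose that $A_{j-1}$ has singular values $a^{(j-1)}$. By (F5) and the invertibility of $A_{j-1}$, there is a vector $\xi_j$ such that $A_{j-1}(I-\xi_j\xi_j^T)A_{j-1}^T$ has the positive eigenvalues $(a_i^{(j)})^2$. Thus $T_j:=(I-\xi_j\xi_j^T)^{1/2}$ is a positive definite contraction, and $A_j:=A_{j-1}T_j$ has singular values $a^{(j)}$. The product $T:=T_1\cdots T_k$ satisfies $\lambda_i(AT)=u_i$.

Fix $m$, and let $j:=k-m$ and $T':=T_1\cdots T_j$. The contraction $T'$ fixes every vector orthogonal to $\xi_1,\dots,\xi_j$, so its $m$ largest singular values equal one. By (F1), $\prod_{i>m}\lambda_i(T)\le\det T'$. Therefore
\[
\prod_{i\le m}\lambda_i(T)\ge\frac{\det T}{\det T'}=\prod_{i=1}^k\frac{u_i}{a_i^{(j)}}=\tau_m(u).
\]
The reverse inequality is (i), applied to $T$ with its rows placed in positions $r,\dots,r-k+1$ and zero rows added. Hence $\lambda_m(T)=t_m(u)$ for all $m$.
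\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:exact}}

We begin with the exact formula.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) Let $\sigma_j\le s_j$ for all $j$, and let $Q$ attain the maximum in \eqref{eq:rep}. Choose an orthogonal matrix $R$ whose last $r$ columns span the range of $Q$. Partition the rows into groups of sizes $r$ and $M-r$, and the columns into groups of sizes $M-r$ and $r$:
\[
R=\begin{pmatrix}T&P\\\ast&T'\end{pmatrix},\qquad ER=\begin{pmatrix}E_1&\ast\\\ast&E_2\end{pmatrix}.
\]
Here $P$ is square, $TT^T=I-PP^T$ and $T'^TT'=I-P^TP$. So the contractions $T$ and $T'$ have the same $k$ singular values. With $D':=\diag(\lambda_{r+1},\dots,\lambda_M)$,
\[
Z(C,E)=\hs{D'T'+E_2}^2-\hs{DT+E_1}^2 .
\]

Choose matrices $L_1,K_1,L_2,K_2$, each with $k$ orthonormal columns, as follows. The ranges of $L_1$ and $K_1$ contain the column space and the row space of $DT$. The ranges of $L_2$ and $K_2$ contain those of $D'T'+E_2$. Put
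\[
F:=(L_1\oplus L_2)^TER\,(K_1\oplus K_2),\quad G_1:=-L_1^TDTK_1,\quad G_2:=L_2^TD'T'K_2 .
\]
This compression preserves $\hs{D'T'+E_2}$ and does not increase $\hs{DT+E_1}$. Hence
\[
Z(C,E)\le\hs{G_2+F_{22}}^2-\hs{G_1-F_{11}}^2 ,
\]
and $\lambda_j(F)\le s_j$ by (F1). Let $u$ be as in Lemma \ref{lem:contr}(i). Then $\lambda_i(G_1)=\lambda_i(DT)\ge u_i$. By (F1), (F3) and that lemma,
\[
\prod_{i\le m}\lambda_i(G_2)\le\prod_{i\le m}\beta_i\lambda_i(T)\le\prod_{i\le m}\beta_it_i(u),\qquad m\le k .
\]
Lemma \ref{lem:split} and (F4) now give ``$\le$'' in \eqref{eq:exact}.

Conversely, let a splitting $(x,y)$ and $u\in\U$ be given. Write the contraction of Lemma \ref{lem:contr}(ii) as $OSV^T$, with $O,V$ orthogonal and $S=\diag(t_i(u))$. Then $AOS$ has singular values $u_i$. Let $F_1$ have the same singular vectors as $AOS$, with singular values $u_i\wedge x_i$, and let $F_2:=\diag(y_i)$. The matrix $E$ of Lemma \ref{lem:rep}(ii) satisfies $\sigma_j\le s_j$ for all $j$, and $Z(C,E)$ is at least the sum in \eqref{eq:exact}.

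(ii) Since $\tau_m(u)\le\prod_{i\le m}u_i/\alpha_i$, fact (F4) shows that the sum in \eqref{eq:exact} does not decrease if each $t_i(u)$ is replaced by $u_i/\alpha_i$. Put $\kappa:=\beta_i/\alpha_i<1$ and $\rho:=(u_i-x_i)_+$. The $i$-th summand is then at most
\[
(y_i+\kappa x_i+\kappa\rho)^2-\rho^2\le\frac{(y_i+\kappa x_i)^2}{1-\kappa^2}=\frac{(\alpha_iy_i+\beta_ix_i)^2}{\alpha_i^2-\beta_i^2},
\]
by maximization over $\rho$. If $s_1\le\lambda_r-\lambda_{r+1}$, then
\[
t_i:=\frac{\alpha_ix_i+\beta_iy_i}{\alpha_i^2-\beta_i^2}\le\frac{s_1}{\alpha_i-\beta_i}\le1 .
\]
With these values the right-hand side of \eqref{eq:planes} equals the sum in \eqref{eq:gap}.
\end{proof}

To pass from \eqref{eq:exact} to the closed form $\Psi$, we cut the noise spectrum off at a level $h$ and let $h$ grow. Truncating the spectrum of a perturbation is also the device in the proof of Lidskii's theorem by \citet{LM}.

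\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $\operatorname{rank}(C)\le r$. Then $\Psi(s)=\sum_{i\le k}s_i^2$ by Lemma \ref{lem:psi}(iii). The matrix $\pi_r^\perp XQ=\pi_r^\perp EQ$ has rank at most $k$, so \eqref{eq:rep} and (F1) give $W(s)\le\Psi(s)$. Equality follows from \eqref{eq:planes} with $t_i=x_i=0$ and $y_i=s_i$.

\medskip\noindent\emph{The upper bound in \eqref{eq:main}.} We may now assume $\lambda_r>0$. Fix a splitting $(x,y)$. For $0\le h\le s_1$ put
\[
\phi(h,u):=\sum_{i=1}^k\Big[\big((y_i\wedge h)+\beta_it_i(u)\big)^2-\big(u_i-(x_i\wedge h)\big)_+^2\Big],\qquad
\Phi(h):=\max_{u\in\U}\phi(h,u).
\]
By Theorem \ref{thm:exact}(i), we have $\Phi(0)=W(0)=0$, and it suffices to prove $\Phi(s_1)\le\Psi(s)$. The functions $\phi(\cdot,u)$ are Lipschitz uniformly in $u$, so $\Phi$ is Lipschitz.

Let $h\in(0,s_1)$ be a point of differentiability of $\Phi$ which differs from all $s_j$, and let $u$ maximize $\phi(h,\cdot)$. Write
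\[
v_i:=\beta_it_i(u),\qquad p:=\#\{i:y_i>h\},\qquad q:=\#\{i:x_i>h\}.
\]
The sequence $(v_i)$ is nonincreasing. Since $\Phi-\phi(\cdot,u)$ has a minimum at $h$,
\begin{equation}\label{eq:env}
\tfrac12\Phi'(h)=\sum_{i\le p}(h+v_i)+\sum_{j\le q}(u_j-h)_+ .
\end{equation}
We bound this in three steps, using the functions $N,n,d$ associated with $u$.

\emph{Step 1. If $z>0$ and $N(z)\ge1$, then $z<h+v_{d(z)}$.}
Let $j:=N(z)$. For small $\varepsilon>0$, the function $d$ takes a constant value $l$ on $[e^{-\varepsilon}u_j,u_j)$, and $d(z)\le l\le k$. Replacing $u_j$ by $e^{-\varepsilon}u_j>z$ keeps $u$ in $\U$. It lowers $d$ to $l-1$ on this interval and changes $d$ nowhere else. By \eqref{eq:int}, $t_l$ is multiplied by $e^{-\varepsilon}$ and the other $t_m$ are unchanged. As $u$ is a maximizer, differentiation at $\varepsilon=0$ gives
\[
u_j\big(u_j-(x_j\wedge h)\big)_+\le v_l\big((y_l\wedge h)+v_l\big).
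\]
Hence $u_j(u_j-h)\le v_l(h+v_l)$, that is, $(u_j+v_l)(u_j-v_l-h)\le0$. We conclude that $z<u_j\le h+v_l\le h+v_{d(z)}$.

\emph{Step 2. For every $i$ we have $t_i(u)\le t_i^*:=t^*(\alpha_i,\beta_i,h)$.}
As $t_i(u)\le1$, it is enough to show $\alpha_it_i(u)\le h+v_i$. This is clear if $\alpha_i\le h+v_i$. Otherwise let $h+v_i\le z<\alpha_i$, so that $n(z)<i$. If $d(z)\ge i$, then $N(z)\ge1$, and Step 1 gives the contradiction $z<h+v_i$. So $d<i$ on $[h+v_i,\alpha_i)$, and \eqref{eq:int} yields $t_i(u)\le(h+v_i)/\alpha_i$.

Now put $b_i:=h+\beta_it_i^*$ and $m:=(p+q)\wedge k$. By Step 2, $b_i\ge h+v_i$. Moreover $m=\#\{i\le k:s_i>h\}$ and $m\ge p$.

\emph{Step 3. For all $z>h$,}
\begin{equation}\label{eq:levels}
q\wedge N(z)\le\#\{i\le m:\ \alpha_i\wedge b_i>z\}+\#\{p<i\le m:\ b_i>z\}.
\end{equation}
We may assume $N(z)\ge1$. By Step 1, $b_i>z$ for all $i\le d(z)$. If $d(z)\le m$, the first set contains the $N(z)$ indices $n(z)+1,\dots,d(z)$. If $d(z)>m$, then $m<k$ and so $m=p+q$. In this case the second set has $q$ elements.

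We integrate \eqref{eq:levels} over $z>h$. Since $\alpha_i\wedge b_i=\alpha_it_i^*$ by Lemma \ref{lem:psi}(i), this gives
\[
\sum_{j\le q}(u_j-h)_+\le\sum_{i\le m}(\alpha_it_i^*-h)_++\sum_{p<i\le m}(b_i-h).
\]
Together with \eqref{eq:env} and Lemma \ref{lem:psi}(ii) we obtain, for almost every $h$,
\[
\Phi'(h)\le2\sum_{i\le m}\big[b_i+(\alpha_it_i^*-h)_+\big]=\sum_{i=1}^k\mathbf 1\{h<s_i\}\,\partial_h\psi(\alpha_i,\beta_i,h).
\]
Integration over $(0,s_1)$ proves $\Phi(s_1)\le\Psi(s)$.

\medskip\noindent\emph{Equality for $s_1=\dots=s_{2k}=h$, and part (i).} In \eqref{eq:planes} take $t_i=t^*(\alpha_i,\beta_i,h)$, $y_i=h$ and $x_i=h\wedge\alpha_it_i$. The resulting matrix has spectral norm $h$, and $Z(C,E)\ge\bPsi(h)$ by Lemma \ref{lem:psi}(i).

\medskip\noindent\emph{The lower bound in \eqref{eq:main}.} In \eqref{eq:planes} take $x_i=0$ and $y_i=s_i$. With $g_i:=\alpha_i^2-\beta_i^2$, the $i$-th summand is $s_i^2+2\beta_is_it_i-g_it_i^2$. If $\beta_is_i<g_i$, the choice $t_i=\beta_is_i/g_i$ gives $\alpha_i^2s_i^2/g_i$. Otherwise $t_i=1$ gives at least $s_i^2+\beta_is_i$. By Lemma \ref{lem:psi}(iii), both values are at least $\frac14\psi(\alpha_i,\beta_i,s_i)$.

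Finally, let $0<s_1<\lambda_r-\lambda_{r+1}$ and $s_2=0$. Theorem \ref{thm:exact}(ii) gives $W(s)/\Psi(s)=\lambda_r^2/(\lambda_r+\lambda_{r+1})^2$. This tends to $\frac14$ as $\lambda_{r+1}/\lambda_r\to1$.
\end{proof}

We now compare with Theorem \ref{thm:J}. Since $\bPsi(h)$ is attained, we always have $\bPsi(h)\le Y(h)+2kh^2$. The ratio of the two sides is unbounded. For $r\ge2$ and $h>0$, letting $\lambda_1\to\infty$ sends $Y(h)$ to infinity, while $\bPsi(h)$ does not increase.

There is also a large gain when $\lambda_1\le2\lambda_r$. Take $r\le M/2$, the equidistant spectrum $\lambda_j=(M+1-j)\delta$, and $0<h\le\delta$. Then $\sqrt{r\Delta_r}\ge\sum_i\beta_i\ge rM\delta/4$, and each of the three terms in $Y(h)$ is at least $rMh^2$. On the other hand,
\[
\bPsi(h)=(2M-2r+1)\,h^2\sum_{i=1}^r\frac1{2i-1}\le2Mh^2(1+\log r).
\]

Proposition 1 of \citet{Jurczak} bounds the part of the excess which is affine in $E$ for each projection, namely
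\[
Z^1(C,E):=\max_{\tilde\pi_r\in\Gr}\Big(\hs{\tilde\pi_rC}^2-\hs{\pi_rC}^2+2\tr\big(E^T(\tilde\pi_r-\pi_r)C\big)\Big),
\]
by $Y(\sigma_1)$. Our result applies to this quantity as well.

\begin{corollary}
We have $\max_{\|E\|_{S_\infty}\le h}Z^1(C,E)\le\bPsi(h)$, with equality if $h\le\lambda_r$.
\end{corollary}

\begin{proof}
The function $Z^1(C,\cdot)$ is convex, so its maximum is attained at $h$ times an orthogonal matrix. For such matrices $\hs{\tilde\pi_rE}$ does not depend on $\tilde\pi_r$, and hence $Z^1=Z$. If $h\le\lambda_r$, then $\alpha_it^*(\alpha_i,\beta_i,h)\ge h$, so the extremal matrix for \eqref{eq:flat} has $x_i=y_i=h$. By Lemma \ref{lem:rep}(ii) its remaining singular values may be chosen equal to $h$ too.
\end{proof}

We end this section with an example in which $2\times2$ blocks are not extremal. Let $M=4$, $r=2$, $C=\diag(4,1,\varepsilon,\varepsilon)$ and $s=(3,3,2,\frac12)$. For $u=x=(2,\frac12)$ we have $t(u)=(1,\frac14)$, so \eqref{eq:exact} gives $W(s)\ge18+\frac{15}2\varepsilon$. By \eqref{eq:exact} with $k=1$, a block with signal $\diag(\alpha,\varepsilon)$ contributes at most $y^2+2\varepsilon y(1\wedge\frac x\alpha)+O(\varepsilon^2)$, where $x,y$ are its two noise levels in a suitable order. For small $\varepsilon$ the best distribution of $s$ over two such blocks has $y=3$ in both. It yields only
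\[
18+6\varepsilon\max\big(\tfrac12+\tfrac12,\ 1+\tfrac18\big)+O(\varepsilon^2)=18+\tfrac{27}4\varepsilon+O(\varepsilon^2).
\]

\section{Application: The best expectation bound based on singular values}

Let $E$ now have centered i.i.d.\ entries with variance $\sigma^2>0$ and fourth moment $m_4<\infty$. Define
\[
Z^*(C,E):=\max_{U,V\text{ orthogonal}}Z(C,U^TEV).
\]
This is the excess when the singular vectors of the signal are chosen in the least favorable way, given the noise. It is also the smallest pathwise bound on $Z(C,E)$ that depends only on the singular values of $C$ and $E$. Hence $\E Z^*$ is the best expectation bound that can be obtained by integrating such an inequality.

\begin{corollary}\label{cor:exp}
Under the above assumptions the following hold.
\begin{itemize}
\item[(i)] For all $M$, $r$ and $C$,
\[
\E Z(C,E)\le\E Z^*(C,E)\lesssim\bPsi\big(m_4^{1/4}\sqrt M\big).
\]
\item[(ii)] Fix the law of the entries, and let $C$ and $r$ depend on $M$ in an arbitrary way. There is an absolute constant $c>0$ such that
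\[
c\le\liminf_{M\to\infty}\frac{\E Z^*(C,E)}{\bPsi(2\sigma\sqrt M)}\le\limsup_{M\to\infty}\frac{\E Z^*(C,E)}{\bPsi(2\sigma\sqrt M)}\le1 .
\]
If $k=o(M)$, the ratio converges to one.
\end{itemize}
\end{corollary}

For the lower bound we need a version of \eqref{eq:planes} in which all singular values of the noise are prescribed exactly.

\begin{lemma}\label{lem:orbit}
Let $1\le j\le k$ and $3j\le M$. For every matrix $E$,
\[
Z^*(C,E)\ge\sum_{i=1}^j\psi(\alpha_i,\beta_i,\sigma_{2j})-j\,\sigma_{M+1-j}^2 .
\]
\end{lemma}

\begin{proof}
For $i\le j$ put $t_i:=t^*(\alpha_i,\beta_i,\sigma_{2j})$, and let $x_i$ be the point of $[\sigma_{M+1-i},\sigma_{j+i}]$ nearest to $\alpha_it_i$. Then
\begin{equation}\label{eq:near}
(\alpha_it_i-x_i)^2\le(\alpha_it_i-\sigma_{2j})_+^2+\sigma_{M+1-j}^2 .
\end{equation}
Take $R$ and $J$ as in the proof of Lemma \ref{lem:rep}(ii), with $j$ in place of $k$, $O=I$ and $S=\diag(t_i)$. Choose distinct indices $c_1,\dots,c_j$ outside $\{r-j+1,\dots,r+j\}$.

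We construct a matrix $F$ with the same singular values as $E$. Its entry in position $(r+i,r+i)$ is $\sigma_i$, for $i\le j$. On the coordinates $(r+1-i,c_i)$ we place a triangular $2\times2$ block with first diagonal entry $-x_i$ and singular values $\sigma_{j+i}$ and $\sigma_{M+1-i}$. Such a block exists, because a matrix with these singular values maps some unit vector to a vector of length $x_i$. We take the block upper triangular if $c_i\le r$, and lower triangular if $c_i>r$. The unused singular values go on the unused diagonal positions, and all other entries are zero.

Apply \eqref{eq:count} to the noise $FR^T$. The only nonzero entries of $F$ that occur there are the $\sigma_i$ and the $-x_i$, $i\le j$. Therefore
\[
Z^*(C,E)\ge\sum_{i=1}^j\big[(\sigma_i+\beta_it_i)^2-(\alpha_it_i-x_i)^2\big].
\]
The claim follows from $\sigma_i\ge\sigma_{2j}$, \eqref{eq:near} and Lemma \ref{lem:psi}(i).
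\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
By \citet{Latala}, $\E\sigma_1\lesssim m_4^{1/4}\sqrt M$. The Hoffmann-J{\o}rgensen inequality \citep[Theorem 6.20]{LT} then gives
\begin{equation}\label{eq:mom}
(\E\sigma_1^4)^{1/4}\lesssim\E\sigma_1+\big(\E\max_{a,b}E_{ab}^4\big)^{1/4}\lesssim m_4^{1/4}\sqrt M .
\end{equation}
By Theorem \ref{thm:main} and Lemma \ref{lem:psi}(iv), for every $h>0$,
\begin{equation}\label{eq:up}
Z^*(C,E)\le\bPsi(\sigma_1)\le\max(1,\sigma_1^2/h^2)\,\bPsi(h).
\end{equation}
Taking $h=m_4^{1/4}\sqrt M$ proves (i).

For (ii) put $h:=2\sigma\sqrt M$. By \citet{YBK}, $\sigma_1/h\to1$ in probability. By \eqref{eq:mom}, the variables $\sigma_1^2/h^2$ are uniformly integrable. So \eqref{eq:up} gives the upper bound.

For the lower bound, recall from Lemma \ref{lem:psi} that $\psi(\alpha_i,\beta_i,\sigma_{2j})$ is at least $\sigma_{2j}^2$, is at least $(1\wedge\sigma_{2j}^2/h^2)\,\psi(\alpha_i,\beta_i,h)$, and is nonincreasing in $i$. Lemma \ref{lem:orbit} therefore implies
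\begin{equation}\label{eq:low}
\frac{Z^*(C,E)}{\bPsi(h)}\ge\frac jk\cdot\frac{\sigma_{2j}^2-\sigma_{M+1-j}^2}{\max(h^2,\sigma_{2j}^2)} .
\end{equation}
By the quarter-circle law \citep[Chapter 3]{BS}, $\sigma_{\lfloor\theta M\rfloor}/h\to\gamma(\theta)$ in probability for $0<\theta<1$. Here $\gamma$ is a universal function which decreases strictly and continuously from $1$ to $0$. Choose $j=k\wedge\lfloor M/4\rfloor$, so that $j/k\ge\frac13$ for $M\ge4$. Then \eqref{eq:low} and Fatou's lemma give the lower bound with $c=\frac13\big(\gamma(\frac12)^2-\gamma(\frac34)^2\big)$.

If $k=o(M)$, then eventually $j=k$. Moreover $\sigma_{2k}/h\to1$ and $\sigma_{M+1-k}/h\to0$ in probability. So the right-hand side of \eqref{eq:low} tends to one in probability, and Fatou's lemma completes the proof.
\end{proof}

Two examples with a deterministic signal show the scope of these bounds.

First, for i.i.d.\ noise $\E Z$ can be much smaller than $\E Z^*$. Let $r=1$ and $C=\diag(\alpha,\alpha,0,\dots,0)$, and let $G$ be the upper left $2\times2$ block of $E$. As $\alpha\to\infty$, first-order perturbation theory shows that $Z(C,E)/\alpha$ converges to the largest eigenvalue of $G+G^T$ minus $2E_{11}$. By \eqref{eq:gapfree} the convergence is dominated. Hence
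\[
\lim_{\alpha\to\infty}\frac{\E Z(C,E)}\alpha\le2\,\E\hs G\le4\sigma,\qquad\text{whereas}\qquad
\lim_{\alpha\to\infty}\frac{\bPsi(2\sigma\sqrt M)}\alpha=8\sigma\sqrt M .
\]
By Corollary \ref{cor:exp}, no pathwise inequality in terms of singular values alone can recover this factor of order $\sqrt M$.

Second, independence of the entries does not suffice for such a gain if their distributions may differ. Let $C=\diag(\lambda_1,\dots,\lambda_M)$ be arbitrary. Let $E_{r+i,\,r+1-i}=\pm s_i$ for $i\le k$, with independent symmetric signs, and let all other entries be zero. Then $Z(C,E)\ge\sum_iz_i$, where $\alpha_i^2+z_i$ is the squared spectral norm of $\left(\begin{smallmatrix}\alpha_i&0\\\pm s_i&\beta_i\end{smallmatrix}\right)$. The first column shows $z_i\ge s_i^2$. With $g_i=\alpha_i^2-\beta_i^2$, the characteristic equation reads $z_i(z_i+g_i-s_i^2)=\alpha_i^2s_i^2$. So $z_i\ge\alpha_i^2s_i^2/(2g_i)$ if $z_i<g_i$, and $z_i\ge\alpha_is_i/\sqrt2$ otherwise. In both cases Lemma \ref{lem:psi}(iii) gives $\psi(\alpha_i,\beta_i,s_i)\le8z_i$. For this noise we therefore have, for every spectrum of $C$,
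\[
\tfrac18\Psi(s)\le\E Z(C,E)\le\Psi(s).
\]

\end{document}
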